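# Tight Normal Forms for LTL(F,G) Fairness and Conditionally Optimal Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of model checking under fairness depends on the number $n$ of operators in the formula. Li, Song, Feng and Zhang check a fairness in LTL(F,G) on a Kripke structure $\mathcal K$ in time $O(2^n|\mathcal K|)$ and space $O(|\mathcal K|+n2^n)$, using a disjunctive normal form. We show that this normal form needs $\Theta(2^{n/3})$ disjuncts in the worst case, and give an algorithm with time $O(n2^{n/3}|\mathcal K|)$ and space $O(|\mathcal K|+n)$. We then treat larger classes. Up to polynomial factors in $n$, we obtain time $2^{n/2}|\mathcal K|$ for all of LTL(F,G) and $\tau^n|\mathcal K|$ for LTL without next, where $\tau$ is the golden ratio. Under the Strong Exponential Time Hypothesis, the bases $2^{1/3}$ and $\tau$, and the classical base $2$ for full LTL, are optimal already for fair formulas. The base $2^{1/2}$ is optimal under the Set Cover Conjecture.

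## I. Introduction

The standard way to verify a property in Linear Temporal Logic (LTL) is to search the product of the system with an automaton for the negated property [2], [3]. The cost is linear in the system and exponential in the formula. The problem is PSPACE-complete, and the search for a violating path remains NP-complete when $\mathsf F$ and $\mathsf G$ are the only modalities [4]. An exponential factor is therefore expected, and the question is how small its base can be.

This question matters most for fairness assumptions, which typically grow with the number of processes. Li, Song, Feng and Zhang [1] showed that a fairness in LTL(F,G) can be checked without an automaton. They rewrite it into a *fair normal form*, and test each disjunct on the strongly connected components (SCCs) of the system. For length $n$, their algorithm takes time $O(2^n|\mathcal K|)$ and space $O(|\mathcal K|+n2^n)$ [1, Theorems 1 and 3].

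This paper improves both theorems and shows how far such improvements can go. We proceed in three steps:

- For fairness in LTL(F,G), we construct a fair normal form with at most $2^{(n+1)/3}$ disjuncts. This is optimal up to a constant factor, unconditionally. The disjuncts can be generated one at a time, so model checking needs only linear space.
- We lower the classical base $2$ for formulas without $\mathsf X$, and for arbitrary formulas of LTL(F,G). Both algorithms can be combined with a fairness assumption in LTL(F,G).
- We show that a smaller base in any of these classes would refute the Strong Exponential Time Hypothesis (SETH) or the Set Cover Conjecture.

The table gives the exponential factor in the running time. All the algorithms are linear in $|\mathcal K|$.

| Formulas | Factor | Base optimal under |
|---|---|---|
| fair LTL(F,G) | $2^{n/3}<1.260^n$ | SETH |
| all of LTL(F,G) | $2^{n/2}<1.415^n$ | Set Cover Conjecture |
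| LTL without $\mathsf X$, fair or not | $\tau^n<1.619^n$ | SETH |
| LTL, fair or not | $2^n$ (classical) | SETH |

These are worst-case bounds for formulas written as trees, with the atomic propositions part of the input. We report no experiments.

**Related Work.** The closest work is [1], whose analysis bounds the number of disjuncts by $2^\ell$ for $\ell$ literal occurrences. Křetínský and Esparza [7] use one generalized Rabin pair for each set of modal subformulas. Taking the better of these two counts gives only $2^{(n+1)/2}$. Trying those sets one by one already needs little space; our algorithm keeps this property with an optimal number of trials.

Müller and Sickert [8] use rewrite rules like those of [1], and exhibit unnested conditions with exponentially many minimal disjuncts. For unnested conditions, Emerson and Lei [6] proved NP-completeness. Baier et al. [9] gave an algorithm for them that is exponential in general but polynomial for Streett and related conditions, where it remains preferable to ours. Esparza, Rubio and Sickert [10] normalize all of LTL with blow-up $2^{O(n)}$. The classical and parameterized complexity of fragments is studied in [11], [12]. We know of no earlier work that determines the optimal bases for model checking.

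Several tools are borrowed. The SCC test comes from [1], [6], and the tableau in Section III-C from [2]. We count its states by the invariant-polytope method for recurrences on trees, as used by Rote [13]. Our first reduction is essentially that of [6], and comparing consecutive blocks with $\mathsf X^N$ goes back to [4].

**Organization of the paper.** Section II fixes notation. Section III presents the normal form and the algorithms, Section IV proves the conditional lower bounds, and Section V concludes. Two counting lemmas are proved in the appendix.

## II. Preliminaries

Formulas are built from *literals* ($a$, $\neg a$, $\mathbf 0$, $\mathbf 1$) with the unary operators $\neg,\mathsf X,\mathsf F,\mathsf G$ and the binary operators $\wedge,\vee,\mathsf U,\mathsf W$. They have the usual semantics on infinite words over $2^{AP}$. We assume there are no double negations. A *node* is an occurrence of a subformula.

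As in [14], the *length* $|\varphi|$ counts operators, and we assume $|\varphi|\ge1$. We do not count negations. This only strengthens the upper bounds, and the hard formulas below contain no negation.

LTL(F,G) is the fragment without $\mathsf X,\mathsf U,\mathsf W$. In it we push negations to the literals, which preserves length. A formula of LTL(F,G) with $\ell$ occurrences of literals and $f$ occurrences of modalities has length $\ell+f-1$.

**Definition 1** ([5]). A formula is a *fairness*, or *fair*, if adding or removing a finite prefix of a word never changes its truth value.

A *Kripke structure* $\mathcal K=(S,\bar s,T,AP,L)$ has a finite state set $S$, an initial state $\bar s$, a total transition relation $T$ and a labelling $L:S\to2^{AP}$. We put $|\mathcal K|=|S|+|T|$ and assume that all states are reachable.

We write $\mathcal K\models\varphi$ if all paths from $\bar s$ satisfy $\varphi$. Negation preserves length, fairness and each class in the table. Model checking is therefore equivalent to deciding whether *some* path from $\bar s$ satisfies a given formula $\psi$. Testing $a\in L(s)$ takes constant time, and space is measured in machine words beyond the input.

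A word or path is *recurrent* if each of its letters or states occurs infinitely often. Every word and every path has a recurrent suffix.

**Lemma 1.** On a recurrent word, a formula $\mathsf F\psi$ or $\mathsf G\psi$ of LTL(F,G) has the same value at all positions.

*Proof.* By induction, the modal nodes of $\psi$ are constant on the word, so $\psi$ agrees there with a propositional formula. All suffixes of the word contain the same letters. ∎

A *guard* is a formula $\mathsf Gr$ or $\mathsf Fr$ with $r$ propositional. For a set $\Gamma$ of guards, let $\mathrm{Acc}(\Gamma)$ be the set of states at which some recurrent path satisfying $\Gamma$ starts.

**Lemma 2** (cf. [1, Theorem 2]). If $\Gamma$ has total size $O(n)$, then $\mathrm{Acc}(\Gamma)$ is computable in time $O(n|\mathcal K|)$ and space $O(|\mathcal K|+n)$.

*Proof.* Delete the states that violate $r$ for some $\mathsf Gr\in\Gamma$. Keep the maximal SCCs that contain a cycle and, for each $\mathsf Fr\in\Gamma$, a state satisfying $r$. Every recurrent path satisfying $\Gamma$ lies in such an SCC. Conversely, repeating a closed walk through all states of such an SCC gives a suitable path from any of them. ∎

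## III. Model Checking Fairness

A fairness depends only on a recurrent suffix, where every $\mathsf F$- or $\mathsf G$-node is constant. We could try all values of these constants, but most combinations are redundant. A false node needs no justification, and a true disjunct makes its sibling irrelevant. We show that these two observations suffice to reach the optimal bound for LTL(F,G). We then turn to full LTL and to general formulas under fairness assumptions.

### A. Fairness in LTL(F,G)

For integers $\ell,f\ge0$, define
$$M(\ell,f)=\max\Big\{k_1\cdots k_m\ :\ \sum_i k_i\le\ell,\ \ \sum_i(k_i-1)\le f\Big\},$$
where $m\ge0$, the $k_i$ are positive integers, and the empty product is $1$. Every positive integer $k$ satisfies $k\le2^{(2k-1)/3}$ and $k\le3^{k/3}$. Hence
$$M(\ell,f)\le\min\{2^{(\ell+f)/3},\,3^{\ell/3}\}.\tag{1}$$

**Theorem 1.** Let $\varphi\in\mathrm{LTL(F,G)}$ be a fairness with $\ell$ literals and $f$ modalities. Then $\varphi$ is equivalent to a *fair normal form*
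$$\bigvee_{i=1}^{m}\Big(\mathsf{FG}\,r_i\wedge\bigwedge_j\mathsf{GF}\,r_{ij}\Big),\qquad r_i,\ r_{ij}\text{ propositional},$$
with $m\le M(\ell,f)\le2^{(|\varphi|+1)/3}$ disjuncts, each of size $O(|\varphi|)$.

The construction assigns to each node a list of *cases* $(\Gamma,r)$. Here $\Gamma$ is a set of guards, and $r$ is either a propositional formula or one of the marks $\bot$ (false) and $\top$ (true). We call these *open cases*, *$\bot$-cases* and *$\top$-cases*.

1. A literal $r$ has the single open case $(\emptyset,r)$.
2. A conjunction has the case $(\Gamma_1\cup\Gamma_2,r_1\wedge r_2)$ for each pair of cases of its operands with $r_1,r_2\ne\bot$, where $\top$ is a unit for $\wedge$. If either operand has a $\bot$-case, we add one case $(\emptyset,\bot)$.
3. A disjunction inherits the $\top$-cases of both operands. It also has the case $(\Gamma_1\cup\Gamma_2,r_1\vee r_2)$ for each pair with $r_1,r_2\ne\top$, where $\bot$ is a unit for $\vee$.
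4. For $\mathsf O\in\{\mathsf F,\mathsf G\}$, the node $\mathsf O\psi$ inherits the $\top$-cases of $\psi$. It also has $(\Gamma\cup\{\mathsf Or\},\top)$ for each open case $(\Gamma,r)$ of $\psi$, and one case $(\emptyset,\bot)$.

**Example 1.** Consider $\mathsf{FG}(a\vee(\mathsf Fb\wedge\mathsf Gc))$, the running example of [1]. The conjunction has the cases $(\{\mathsf Fb,\mathsf Gc\},\top)$ and $(\emptyset,\bot)$. The disjunction keeps the first and turns the second into $(\emptyset,a)$. The resulting normal form is $(\mathsf{FG}c\wedge\mathsf{GF}b)\vee\mathsf{FG}a$.

**Lemma 3.** Let $\psi\in\mathrm{LTL(F,G)}$ and let $w$ be recurrent.

(a) If $(\Gamma,r)$ is a case of $\psi$ and $w\models\Gamma$, then $r\to\psi$ holds at every position of $w$.

(b) Some case $(\Gamma,r)$ of $\psi$ is *exact*: $w\models\Gamma$, and $r\leftrightarrow\psi$ holds at every position of $w$.

*Proof.* We use induction on $\psi$, literals being immediate. Part (a) holds because all operators are monotone and, by Lemma 1, a guard true on $w$ is true at all positions.

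For (b), take exact cases of the operands. For a conjunction, use the $\bot$-case if one of them is a $\bot$-case, and their combination otherwise. For a disjunction, use one of them if it is a $\top$-case, and their combination otherwise.

For $\mathsf O\psi$, an exact $\top$-case or $\bot$-case of $\psi$ remains exact. If the exact case $(\Gamma,r)$ is open, then $\mathsf O\psi$ agrees everywhere with $\mathsf Or$, which is constant on $w$. According to its value, either $(\Gamma\cup\{\mathsf Or\},\top)$ or $(\emptyset,\bot)$ is exact. ∎

The key step is the following count, proved in Appendix A.

**Lemma 4.** A formula of LTL(F,G) with $\ell$ literals and $f$ modalities has at most $M(\ell,f)$ cases other than $\bot$-cases.

*Proof of Theorem 1.* The $\top$-cases of $\mathsf G\varphi$ correspond to the cases of $\varphi$ counted in Lemma 4. For each $\top$-case $(\Gamma,\top)$ of $\mathsf G\varphi$, take the disjunct
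$$\mathsf{FG}\Big(\bigwedge_{\mathsf Gr\in\Gamma}r\Big)\wedge\bigwedge_{\mathsf Fr\in\Gamma}\mathsf{GF}r .$$
It uses each literal occurrence of $\varphi$ at most once, so it has size $O(|\varphi|)$.

On recurrent words this disjunct is equivalent to $\Gamma$. By Lemma 3, the disjunction is equivalent on such words to $\mathsf G\varphi$, and hence to $\varphi$. Both the disjunction and $\varphi$ are fair, so they agree on all words. ∎

This gives the following algorithm.

```
Algorithm 1: decide K ⊨ φ for a fairness φ in LTL(F,G)
  ψ ← ¬φ, with negations pushed to the literals
  for each ⊤-case (Γ,⊤) of Gψ, generated one at a time:
      if Acc(Γ) ≠ ∅ then return False
  return True
```

**Theorem 2.** Let $\varphi\in\mathrm{LTL(F,G)}$ be a fairness of length $n$, with $\ell$ literals and $f$ modalities. Algorithm 1 decides $\mathcal K\models\varphi$ in time $O(nM(\ell,f)|\mathcal K|)\subseteq O(n2^{n/3}|\mathcal K|)$ and space $O(|\mathcal K|+n)$.

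*Proof.* Since $\psi$ is fair and all states are reachable, some path from $\bar s$ satisfies $\psi$ iff some recurrent path satisfies $\mathsf G\psi$. Correctness now follows from Lemma 3. By Lemmas 2 and 4, it remains to generate the cases in space $O(n)$ and time $O(n)$ each.

Split the list of each node into its open cases, $\bot$-cases and $\top$-cases. Each sublist consists of at most three *alternatives*. An alternative is a single case, or comes from one sublist of a child, or comes from the product of one sublist of each child. In one bottom-up pass, delete the alternatives that use an empty sublist.

A case is now described by the alternatives chosen in a depth-first traversal, at most one per node. Every partial sequence of choices can be completed. To get the next case, advance the last choice that can be advanced, and complete the sequence with first choices. This takes time and space $O(n)$. ∎

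### B. Size of the Fair Normal Form

No other transformation does substantially better than Theorem 1, even if it may use disjuncts of any size.

**Theorem 3.** For all $\ell\ge1$ and $f\ge2$, some fairness in LTL(F,G) with at most $\ell$ literals and at most $f$ modalities needs at least $M(\ell,f-2)$ disjuncts in every fair normal form. The worst-case number of disjuncts is $\Theta(2^{n/3})$ for length at most $n$, and $\Theta(3^{\ell/3})$ for at most $\ell$ literals.

*Proof.* For positive integers $k_1,\dots,k_m$, consider
$$\mathsf{FG}\bigwedge_{i=1}^m\big(a_{i,1}\vee\mathsf Ga_{i,2}\vee\dots\vee\mathsf Ga_{i,k_i}\big)\ \equiv\ \bigwedge_{i=1}^m\bigvee_{j=1}^{k_i}\mathsf{FG}a_{i,j}.\tag{2}$$
The left side has $\sum k_i$ literals and $2+\sum(k_i-1)$ modalities.

There are $\prod k_i$ letters $A$ that contain exactly one $a_{i,j}$ for each $i$, and each word $A^\omega$ satisfies (2). Suppose that one disjunct held on $A^\omega$ and on $B^\omega$ for two such letters $A\ne B$. It would then hold on $(AB)^\omega$, which violates (2). So $\prod k_i$ disjuncts are needed.

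Taking all $k_i=2$ gives length $3m+1$ and $2^m$ disjuncts. Taking all $k_i=3$ gives $3m$ literals and $3^m$ disjuncts. The matching upper bounds follow from Theorem 1 and (1). ∎

If size is instead measured by the number $s$ of all nodes, including literals, the tight bound is $\Theta(2^{s/5})$. This follows from $k\le2^{(3k-1)/5}$ and the same formulas with $k_i=2$.

### C. Fairness in LTL

We now allow all operators. Let $\tau=(1+\sqrt5)/2$.

**Theorem 4.** Let $\varphi$ have length $n$ and contain $x$ occurrences of $\mathsf X$. Then $\mathcal K\models\varphi$ can be decided in time $O(n^2\tau^{n-x}2^x|\mathcal K|)$. If $\varphi$ is fair, this time is achieved in space $O(n2^t|\mathcal K|)$, where $t$ counts only the occurrences of $\mathsf X$, $\mathsf U$ and $\mathsf W$.

Let $\psi=\neg\varphi$, and read $\mathsf F\beta$ as $\mathbf 1\mathsf U\beta$ and $\mathsf G\alpha$ as $\alpha\mathsf W\mathbf 0$. A *valuation* $v$ assigns a bit to each node of $\psi$. It is *consistent with a letter $A$* if:

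- the literals have their values in $A$;
- the Boolean nodes obey their truth tables;
- each node $\gamma=\alpha\mathsf U\beta$ or $\gamma=\alpha\mathsf W\beta$ satisfies $v(\beta)\le v(\gamma)\le v(\alpha)\vee v(\beta)$.

There is no condition on $\mathsf X$-nodes. Each state of $\mathcal K$ carries only one letter, so the relevant quantity is the number of valuations per letter. It is bounded in Appendix B.

**Lemma 5.** At most $\tau^{n-x+1}2^x$ valuations are consistent with a given letter.

*Proof of Theorem 4.* We use the tableau product of [2]. Its vertices are the pairs $(s,v)$ with $v$ consistent with $L(s)$. There is an edge $(s,v)\to(s',v')$ if $(s,s')\in T$ and:

- $v(\mathsf X\alpha)=v'(\alpha)$ for each $\mathsf X$-node;
- $v(\gamma)=v'(\gamma)$ for each $\mathsf U$- or $\mathsf W$-node $\gamma$ with $(v(\alpha),v(\beta))=(1,0)$.

The acceptance set of a $\mathsf U$-node is given by "$v(\gamma)=0$ or $v(\beta)=1$". That of a $\mathsf W$-node is given by "$v(\gamma)=1$ or $v(\alpha)=0$". A path is *accepting* if it visits every acceptance set infinitely often.

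The true valuations along a path of $\mathcal K$ form an accepting path. Conversely, an accepting path carries the true valuations, by induction on nodes. Indeed, consider a $\mathsf U$- or $\mathsf W$-node $\gamma$ at some position. Both $v(\gamma)$ and the truth value of $\gamma$ equal the value of $\beta$ at the first position from there on where $(\alpha,\beta)\ne(1,0)$. If there is no such position, $v(\gamma)$ stays constant, and acceptance forces $0$ for $\mathsf U$ and $1$ for $\mathsf W$.

It thus suffices to find an SCC that contains a cycle, meets all acceptance sets, and is reachable from a vertex $(\bar s,v)$ with $v(\psi)=1$.

*Time.* Given $(s',v')$ and $(s,s')\in T$, exactly one $v$ yields an edge, and it is computed bottom-up in time $O(n)$. By Lemma 5, the product has $O(\tau^{n-x}2^x|\mathcal K|)$ vertices and edges.

We list the vertices by backtracking over the values of the temporal nodes, with the $\mathsf F$- and $\mathsf G$-nodes first. At each level we keep the states $s$ for which the current partial assignment extends to a valuation consistent with $L(s)$, and we backtrack if there are none. One such test takes time $O(n)$, by computing bottom-up the values that each node can take. Every surviving pair of a state and a partial assignment extends to a vertex, so the cost is $O(n^2)$ per vertex. Storing the vertices in tries gives the stated time.

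*Space.* If $\psi$ is fair, reachability can be replaced by the condition that the SCC contains a vertex with $v(\psi)=1$. Along an edge, the value of an $\mathsf F$-node cannot increase and that of a $\mathsf G$-node cannot decrease. These values are therefore constant on each SCC.

The backtracking lists consecutively the vertices that share these values. Each such group has at most $2^t|S|$ vertices and $2^t|T|$ edges. We search it and discard it before producing the next. ∎

### D. General Formulas with Fairness Assumptions

We first bound the cost of an LTL(F,G) property that need not be fair.

**Theorem 5.** Let $\varphi\in\mathrm{LTL(F,G)}$ have length $n$, with $\ell$ literals and $f$ modalities. Then $\mathcal K\models\varphi$ can be decided in time $O(n2^{\min(\ell,f)}|\mathcal K|)\subseteq O(n2^{n/2}|\mathcal K|)$.

*Proof.* Let $\psi=\neg\varphi$. Call a modal node *anchored* if it is the nearest modal ancestor of some literal. The number $k$ of anchored nodes is at most $\min(\ell,f)\le(n+1)/2$.

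A node is *settled* on a word $w$ if it is an $\mathsf F$-node true on $w$ or a $\mathsf G$-node false on $w$. The *profile* of $w$ records the values on $w$ of the modal nodes that have no settled proper ancestor. The profile and the first letter determine the value of $\psi$.

*There are at most $2^k$ profiles.* Let $p(\chi)$ be the number of profiles for the subformula $\chi$, over all words. For a literal it is $1$. For a Boolean node it is at most the product of the numbers for the operands.

Let $\chi=\mathsf F\eta$; the case of $\mathsf G$ is dual. All words on which $\chi$ is true share one profile. On the other words, the profile is determined by that for $\eta$, and $\eta$ is false. Hence $p(\chi)\le p(\eta)+1\le2p(\eta)$.

If $\chi$ is not anchored, the profile for $\eta$ determines the value of $\eta$. If $\chi$ is true on some word, then some profile for $\eta$ makes $\eta$ true, and this profile does not occur when $\chi$ is false. So $p(\chi)\le p(\eta)$ for unanchored nodes, and the bound follows.

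*The profile of $Aw$ is computable in time $O(n)$ from $A$ and the profile of $w$.* Process the recorded nodes bottom-up. A node settled on $w$ is settled on $Aw$. An unsettled node takes the value of its argument on $Aw$. This value is available, because the outermost modal nodes of that argument are recorded too. Finally, discard the nodes below settled ones.

*The profiles of recurrent paths can be listed.* On a recurrent word all modal nodes are constant, and an unanchored node has the value of its argument. So the values of the anchored nodes determine all others, giving $2^k$ candidate assignments.

Fix a candidate. For each anchored node $\mathsf O\eta$, obtain $r$ from $\eta$ by replacing its outermost modal nodes with their assigned values. Put $\mathsf Or$ into $\Gamma$ if the node is assigned $1$, and the guard equivalent to $\neg\mathsf Or$ otherwise. By induction from the leaves, a recurrent word realizes the candidate iff it satisfies $\Gamma$. Thus $2^k$ applications of Lemma 2 give all pairs (first state, profile) of recurrent paths.

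Now close this set of pairs under prepending transitions. Every path has a recurrent suffix, so we obtain exactly the pairs of all paths. Each transition is processed at most $2^k$ times, at cost $O(n)$ using tries. The pairs with first state $\bar s$ give the answer. ∎

**Corollary 1.** Let $\varphi_f\in\mathrm{LTL(F,G)}$ be a fairness of length $m$, and let $\varphi$ have length $n$ with $x$ occurrences of $\mathsf X$. Put $C=2^{n/2}$ if $\varphi\in\mathrm{LTL(F,G)}$, and $C=\tau^{n-x}2^x$ otherwise. Then $\mathcal K\models\varphi_f\to\varphi$ can be decided in time $O((m+n)^2\,2^{m/3}C|\mathcal K|)$ and space $O(nC|\mathcal K|+m)$.

*Proof.* Generate the $\top$-cases of $\mathsf G\varphi_f$ one at a time. A recurrent path satisfies $\varphi_f$ iff it satisfies the guards of one of them.

If $\varphi\in\mathrm{LTL(F,G)}$, add each of these guard sets in turn to $\Gamma$ in the proof of Theorem 5. Otherwise, build the part of the product of Theorem 4 that is reachable from the vertices $(\bar s,v)$ with $v(\neg\varphi)=1$. Apply Lemma 2 to it for each guard set, with the acceptance sets as additional $\mathsf F$-guards. ∎

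## IV. Lower Bounds

SETH [15] implies that, for every $\varepsilon>0$, satisfiability of CNF formulas with $N$ variables cannot be decided in time $2^{(1-\varepsilon)N}$ times a polynomial in the input size. The Set Cover Conjecture [16] implies the same for Set Cover with $N$ elements. We use only these consequences. The second conjecture is known to be incompatible with Strassen's asymptotic rank conjecture [17].

**Theorem 6.** Assume SETH, and consider model checking for one of the following classes:

(a) fair formulas of LTL(F,G), with $\rho=2^{1/3}$;

(b) fair formulas without $\mathsf X$, with $\rho=\tau$;

(c) all fair formulas, with $\rho=2$.

For no $\varepsilon\in(0,1)$ can the problem be solved in time $\rho^{(1-\varepsilon)n}|\mathcal K|^{O(1)}$, or in time $O((|\mathcal K|+\rho^n)^{2-\varepsilon})$.

The second bound shows that the product $\rho^n|\mathcal K|$ in the running time cannot be replaced by a sum. The three reductions have the same form.

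**Lemma 6.** Fix one of the three classes and $\delta>0$. Given Boolean variables $x_1,\dots,x_N$, one can construct in time polynomial in $N$:

- a negation-free formula $\Theta$ in the class, with $\rho^{|\Theta|}=O(2^{(1+\delta)N})$;
- for each literal $\lambda$ over these variables, a set $D_\lambda$ of nonempty finite words, given by an acyclic labelled graph.

They have the following properties.

(A) For every assignment, one can choose a word in $D_\lambda$ for each true literal $\lambda$ so that every infinite concatenation of chosen words satisfies $\Theta$.

(B) If $w_1w_2\cdots\models\Theta$ with $w_h\in D_{\lambda_h}$, then some assignment makes $\lambda_h$ true for all large $h$.

*Proof for class (a).* Let $\Theta=\mathsf{FG}\bigwedge_i(p_i\vee\mathsf Gq_i)$. It has length $3N+1$ and is equivalent to $\bigwedge_i(\mathsf{FG}p_i\vee\mathsf{FG}q_i)$. Let $D_{x_i}$ consist of the letter $AP\setminus\{q_i\}$, and $D_{\neg x_i}$ of the letter $AP\setminus\{p_i\}$. Property (A) is immediate. For (B), make $x_i$ true iff $\mathsf{FG}p_i$ holds.

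*Proof for class (c).* Let $\Theta=\mathsf{FG}(p\vee\mathsf X^Nq)$, of length $N+3$. Encode an assignment by $N$ letters, using $\{p\}$ for $0$ and $\{q\}$ for $1$. Let $D_\lambda$ contain the encodings of the assignments that satisfy $\lambda$. For (A), always choose the encoding of the given assignment. For (B), $\Theta$ says that the encoded assignments are eventually nondecreasing in every coordinate. They are therefore eventually constant.

*Proof for class (b).* We use nested untils as a memory that can be read and rewritten. Fix an odd $d$. Put $\gamma_0=a_0$ and, for $1\le i\le d$,
$$\gamma_i=a_i\,\mathsf U\,\gamma_{i-1}\ \ (i\text{ odd}),\qquad\gamma_i=\gamma_{i-1}\,\mathsf U\,a_i\ \ (i\text{ even}).$$
The *vector* of a word lists the values of $\gamma_0,\dots,\gamma_d$ on it. Prepending a letter changes a vector $y$ into $y'$, where $a_i$ denotes its value in that letter:
$$y'_0=a_0,\qquad y'_i=y'_{i-1}\vee(a_i\wedge y_i)\ \ (i\text{ odd}),\qquad y'_i=a_i\vee(y'_{i-1}\wedge y_i)\ \ (i\ge2\text{ even}).\tag{3}$$

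Let $Y$ be the set of vectors with $0=y_0\le y_1\ge y_2\le\dots\le y_d$. Flipping the odd coordinates identifies $Y$ with the binary strings of length $d$ without adjacent ones. So $|Y|$ is the $(d+2)$-nd Fibonacci number, and $|Y|\ge\tau^d$. By (3), the letter $I=\{a_i:i\text{ odd}\}$ preserves every vector in $Y$.

Let $b$ be a further proposition. For each $y\in Y$ we construct a finite word $u_y$ such that:

(i) the vector of $u_yw$ is $y$, for every $w$;

(ii) if $w$ has vector $z\in Y$, then $b\vee\gamma_d$ holds at all of the first $|u_y|$ positions of $u_yw$ iff $y\le z$ coordinatewise.

We build $u_y$ from right to left, by *prepending* letters in two phases.

*Reading.* Put $I_i=I\cap\{a_0,\dots,a_i\}$. For $i=d,d-1,\dots,1$, prepend $I_i\cup\{a_j:j>i,\ j\text{ even}\}$ and then $I_i$.

Suppose we start from $z\in Y$. Coordinates $0,\dots,i$ keep their values up to the end of round $i$. The first letter of that round sets all even coordinates above $i$ to $1$. Under the second letter, each coordinate above $i$ therefore copies the one below it. So $\gamma_d$ has the value $z_i$ at that letter.

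We omit $b$ from this second letter when $y_i=1$, and add $b$ to all other letters of $u_y$. This gives (ii).

*Writing.* Prepend a letter containing no $a_i$, which makes the vector zero. Put $H_j=\{a_i:i\ge j,\ i\text{ even},\ y_i=1\}$. For $j=d-1,d-3,\dots,0$, prepend two letters. The first is $I\cup H_{j+2}$, with $a_j$ added if $y_{j+1}=1$. The second is $I\cup H_j$.

We claim that after round $j$, the coordinates below $j$ are zero and the others agree with $y$. This follows inductively from (3):

- Coordinates below $j$ stay zero, since no $a_i$ with even $i<j$ is present.
- The first letter sets coordinates $j$ and $j+1$ to $y_{j+1}$. The second sets them to $y_j$ and $y_j\vee y_{j+1}=y_{j+1}$.
- An even coordinate $i\ge j+2$ keeps the value $y_i$, because $a_i=y_i$. An odd coordinate $i>j+2$ keeps the value $y_{i-1}\vee y_i=y_i$.

For $j=0$ the claim is (i).

Now put $B=\lfloor d\log_2\tau\rfloor$, and choose $d$ so large that $(d+2)\log_2\tau\le(1+\delta)B$. Split the variables into $g=\lceil N/B\rceil$ groups of at most $B$ variables. For each group, fix a map from $Y$ onto its assignments and take a separate copy of the propositions. Let
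$$\Theta=\mathsf{FG}\bigwedge_{j=1}^g\big(b^{(j)}\vee\gamma_d^{(j)}\big).$$
Its length is $g(d+2)+1$, so $\tau^{|\Theta|}=O(2^{(1+\delta)N})$.

For a literal $\lambda$ of group $j$, the set $D_\lambda$ has one word for each $y\in Y$ whose assignment satisfies $\lambda$. This word spells $u_y$ on copy $j$, and repeats $I\cup\{b\}$ on all other copies.

Consider an infinite concatenation of such words. If a copy is used finitely often, its conjunct holds from some point on. Otherwise, let $y^1,y^2,\dots$ be the vectors used on it. By (i), and because $I$ preserves the vectors in $Y$, the suffix following the $h$-th use has vector $y^{h+1}$. By (ii), the conjunct holds from some point on iff $y^h\le y^{h+1}$ for all large $h$. This happens iff the sequence is eventually constant.

For (A), use one fixed vector per group, representing the given assignment. For (B), decode the eventual vectors, and assign the groups used finitely often arbitrarily. ∎

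*Proof of Theorem 6.* Take a CNF with $N$ variables, at least one clause and no empty clause. For each clause, put the graphs of the sets $D_\lambda$ for its literals in parallel. Connect the clauses in a cycle, and add an initial state leading to the first clause. The resulting $\mathcal K$ has polynomial size.

If the CNF is satisfiable, (A) gives a path satisfying $\Theta$. Conversely, given such a path, (B) yields an assignment that satisfies the literal chosen from each clause in a sufficiently late round. Thus the CNF is satisfiable iff $\mathcal K\not\models\neg\Theta$.

An algorithm with the first running time would decide satisfiability in time $2^{(1-\varepsilon)(1+\delta)N}$ times a polynomial. For small $\delta$, this contradicts SETH.

For the second running time, take a CNF with $2N$ variables, and simplify it under each assignment of the last $N$ variables. Discard the results that contain an empty clause. If some result has no clauses, or if no result remains, we know the answer. Otherwise, join the structures for the remaining CNFs under one initial state; they all use the same $\Theta$.

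Now $|\mathcal K|$ is at most $2^N$ times a polynomial. Satisfiability is decided in time $2^{(2-\varepsilon)(1+\delta)N}$ times a polynomial, which again contradicts SETH for small $\delta$. ∎

**Theorem 7.** Assume the Set Cover Conjecture. For no $\varepsilon\in(0,1)$ can arbitrary LTL(F,G) formulas be model checked in time $2^{(1-\varepsilon)n/2}|\mathcal K|^{O(1)}$.

*Proof.* Suppose we must cover $\{a_1,\dots,a_N\}$ with at most $h\le N$ sets from a given family. Let $\mathcal K$ consist of an initial state, then $h$ layers, then a final state with a self-loop. Each layer has one state for each set, labelled by that set. The initial and final states have empty labels, and consecutive levels are fully connected.

A cover exists iff some path satisfies $\bigwedge_i\mathsf Fa_i$, which has length $2N-1$. The assumed algorithm would thus solve Set Cover in time $2^{(1-\varepsilon)N}$ times a polynomial. ∎

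## V. Conclusion

A fairness of length $n$ in LTL(F,G) needs $\Theta(2^{n/3})$ disjuncts in the worst case, and can be checked in time $O(n2^{n/3}|\mathcal K|)$ and linear space. Under the stated hypotheses, the optimal base $2^{1/3}$ rises to $\sqrt2$ if fairness is dropped, to the golden ratio if until is added, and to $2$ if next is added as well. We leave open whether arbitrary LTL(F,G) formulas can be checked in linear space with base $\sqrt2$.

## References

[1] Y. Li, L. Song, Y. Feng and L. Zhang. Verify LTL with fairness assumptions efficiently. arXiv:1606.08116, 2016.

[2] O. Lichtenstein and A. Pnueli. Checking that finite state concurrent programs satisfy their linear specification. In *POPL*, 1985.

[3] M. Y. Vardi and P. Wolper. An automata-theoretic approach to automatic program verification. In *LICS*, 1986.

[4] A. P. Sistla and E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM*, 32(3), 1985.

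[5] A. P. Sistla. Safety, liveness and fairness in temporal logic. *Formal Asp. Comput.*, 6(5), 1994.

[6] E. A. Emerson and C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Sci. Comput. Program.*, 8(3), 1987.

[7] J. Křetínský and J. Esparza. Deterministic automata for the (F,G)-fragment of LTL. In *CAV*, 2012.

[8] D. Müller and S. Sickert. LTL to deterministic Emerson-Lei automata. In *GandALF*, 2017.

[9] C. Baier, F. Blahoudek, A. Duret-Lutz, J. Klein, D. Müller and J. Strejček. Generic emptiness check for fun and profit. In *ATVA*, 2019.

[10] J. Esparza, R. Rubio and S. Sickert. Efficient normalization of linear temporal logic. *J. ACM*, 71(2), 2024.

[11] M. Bauland, M. Mundhenk, T. Schneider, H. Schnoor, I. Schnoor and H. Vollmer. The tractability of model-checking for LTL: the good, the bad, and the ugly fragments. arXiv:0805.0498, 2008.

[12] M. Lück and A. Meier. LTL fragments are hard for standard parameterisations. arXiv:1504.06187, 2015.

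[13] G. Rote. The maximum number of minimal dominating sets in a tree. In *SODA*, 2019.

[14] C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[15] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 62(2), 2001.

[16] M. Cygan et al. On problems as hard as CNF-SAT. *ACM Trans. Algorithms*, 12(3), 2016.

[17] A. Björklund and P. Kaski. The asymptotic rank conjecture and the set cover conjecture are not both true. In *STOC*, 2024.

## Appendix

### A. Proof of Lemma 4

The function $M$ is monotone and at least $1$. It also satisfies
$$M(\ell_1,f_1)\,M(\ell_2,f_2)\le M(\ell_1+\ell_2,f_1+f_2),\tag{4}$$
$$M(\ell,f)+1\le M(\ell+1,f+1)\qquad(\ell\ge1).\tag{5}$$
For (4), concatenate optimal sequences. For (5), increase one entry of a nonempty optimal sequence.

Let $z$, $c$ and $o$ count the $\bot$-cases, $\top$-cases and open cases of a formula, and put $P=c+o$ and $Q=z+o$. Subscripts refer to the operands. The construction gives:

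| Node | Counts |
|---|---|
| literal | $z=c=0,\quad o=1$ |
| $\wedge$ | $z=\max(z_1,z_2),\quad c=c_1c_2,\quad P=P_1P_2$ |
| $\vee$ | $z=z_1z_2,\quad c=c_1+c_2,\quad Q=Q_1Q_2$ |
| $\mathsf F,\mathsf G$ | $z=1,\quad c=P_1,\quad o=0$ |

By induction, $z\in\{0,1\}$ and $Q\ge1$. Define
$$R=\max(P,Q),\qquad\mu=\min(c,z),\qquad\iota=\begin{cases}1&\text{if }c=z,\\0&\text{otherwise.}\end{cases}$$
We prove by induction that $\mu\le f$ and
$$R\le M(\ell-\iota,\,f-\mu).\tag{6}$$
This implies the lemma, since $P\le R$. Informally, $\iota$ and $\mu$ record a literal and a modality that have not yet been charged.

A literal has $R=1$ and $\mu=0$. At a modal node, $\mu\le1\le f$. If $c\le1$, then $R=1$. Otherwise $\iota=0$, $\mu=1$ and $R=P_1\le M(\ell,f-1)$.

At a binary node, we first check that
$$\iota\le\iota_1+\iota_2,\qquad\mu\le\mu_1+\mu_2.\tag{7}$$

- For $\wedge$: if $c=z=0$, then both $z_i=0$ and some $c_i=0$. If $c=z=1$, then both $c_i=1$ and some $z_i=1$. If $\mu=1$, then both $c_i>0$ and some $z_i=1$.
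- For $\vee$: if $c=z=0$, then both $c_i=0$ and some $z_i=0$. If $c=z=1$, then both $z_i=1$ and some $c_i=1$. If $\mu=1$, then both $z_i=1$ and some $c_i>0$.

In particular, $\mu\le f$. By induction and (4),
$$R_1R_2\le M(\ell-\iota_1-\iota_2,\ f-\mu_1-\mu_2).$$
So (6) follows from (7) whenever $R\le R_1R_2$. We show below that in all remaining situations
$$R\le R_1R_2+1,\qquad\iota=0,\qquad\iota_1+\iota_2\ge1,\qquad\mu_1+\mu_2\ge\mu+1.\tag{8}$$
Since $\ell\ge2$, (5) then gives $R\le M(\ell-1,f-\mu-1)+1\le M(\ell,f-\mu)$, as required.

*Conjunction.* If $c\ge z$, then $R=P_1P_2\le R_1R_2$. Otherwise $(z,c)=(1,0)$, so $\iota=\mu=0$ and $R=P_1P_2+1$.

If some operand has $(z_i,c_i)=(1,0)$, then $P_i=R_i-1$, and again $R\le R_1R_2$. If none does, then an operand with $z_i=1$ has $\mu_i=1$, and an operand with $c_j=0$ has $\iota_j=1$. Both exist, so (8) holds.

*Disjunction.* Put $e=c-\mu$, so that $R=Q+e$, and put $h=\mu_1+\mu_2-\mu$. We have $h\in\{0,1\}$, by (7) and because $\mu_1=\mu_2=1$ forces $\mu=1$. Since $e=e_1+e_2+h$ and $Q_1,Q_2\ge1$,
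$$R=Q_1Q_2+e_1+e_2+h\le R_1R_2+h-e_1e_2.$$
Thus $R\le R_1R_2$ unless $h=1$ and, say, $e_1=0$.

In that situation $e\ge1$, so $c>z$ and $\iota=0$. Also $c_1\le z_1$. If $c_1<z_1$, then $(z_1,c_1)=(1,0)$ and $(z,c)=(z_2,c_2)$, which would give $h=0$. Hence $c_1=z_1$, so $\iota_1=1$ and (8) holds. ∎

### B. Proof of Lemma 5

Fix the letter. For each node, let $a=(a_0,a_1)$ count the consistent valuations of its subtree that give the node the value $0$ and $1$, respectively. On nonnegative vectors define
$$\|a\|=\max(\tau a_0+a_1,\ a_0+\tau a_1).$$
This function is monotone, homogeneous, subadditive and invariant under swapping the coordinates.

A literal has vector $(1,0)$ or $(0,1)$, of norm $\tau$. Negation swaps the coordinates. The operator $\mathsf X$ maps $a$ to $(a_0+a_1,a_0+a_1)$, whose norm is $(\tau+1)(a_0+a_1)\le2\|a\|$.

For $\mathsf U$ and $\mathsf W$, operand vectors $a$ and $b$ give
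$$a\star b=\big((a_0+a_1)b_0,\ \ (a_0+a_1)b_1+a_1b_0\big).$$
We claim that $\|a\star b\|\le\|a\|\,\|b\|$.

If $a_0\ge a_1$, then $a=(a_0-a_1)(1,0)+a_1(1,1)$, and the norms of the two summands add up to $\|a\|$. The case $a_1\ge a_0$ is symmetric. By bilinearity and subadditivity, it suffices to check the following nine products.

| $a\star b$ | $b=(1,0)$ | $b=(0,1)$ | $b=(1,1)$ |
|---|---|---|---|
| $a=(1,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
| $a=(0,1)$ | $(1,1)$ | $(0,1)$ | $(1,2)$ |
| $a=(1,1)$ | $(2,1)$ | $(0,2)$ | $(2,3)$ |

All satisfy the claim, because $\|(1,1)\|=\tau^2$, $\|(0,2)\|\le\|(1,2)\|=\|(2,1)\|=\tau^3$ and $\|(2,3)\|=\tau^4$.

A disjunction has the vector $(a_0b_0,\ (a_0+a_1)b_1+a_1b_0)$, which is at most $a\star b$ in each coordinate. Conjunction reduces to disjunction by swapping coordinates. So the norm is submultiplicative at every binary node.

After $\mathsf F$ and $\mathsf G$ are expanded, the formula has $n-x$ binary nodes and hence $n-x+1$ leaves. Its vector therefore satisfies $a_0+a_1\le\|a\|\le\tau^{n-x+1}2^x$. ∎
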